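\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\CE}{\mathcal{E}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\spec}{\mathrm{Spec}\,}
\newcommand{\dom}{\mathrm{Dom}\,}
\newcommand{\dist}{\mathrm{dist}\,}
\renewcommand{\Re}{\mathrm{Re}\,}
\renewcommand{\Im}{\mathrm{Im}\,}

\title[Second-order approximation of eigenvalues]{Second-order
approximation of discrete eigenvalues: a short proof of convergence
and stability}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Let $\lambda$ be an isolated eigenvalue of finite multiplicity of a
self-adjoint operator $M$. Suppose that the compressions of $I$, $M$
and $M^2$ to a sequence of trial spaces are accurate on the eigenspace
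up to an error $\delta(n)\to0$. Boulton proved that the second-order
projection method then approximates $\lambda$ with error
$O(\delta(n)^{1/2})$, and that approximation is stable under small
errors in the matrices. We deduce both theorems, with explicit
constants, from one elementary lemma. The idea is to delete the linear
term of the quadratic matrix polynomial, which leaves a diagonal
problem.
\end{abstract}

\maketitle

\section{Introduction}

Consider a self-adjoint operator $M$ in a complex Hilbert space $\CH$,
an isolated eigenvalue $\lambda$ of finite multiplicity, and
orthogonal projections $\Pi_n$ onto non-zero finite dimensional
subspaces $\CL_n\subset\dom M^2$. When $\lambda$ lies in a gap of the
essential spectrum, the matrices $\Pi_nM|\CL_n$ are an unreliable guide
to its position, since their eigenvalues may accumulate at points
outside $\spec M$.

The second-order projection method avoids this pollution. It originates
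in work of Davies \cite{dav} and was developed by Shargorodsky
\cite{sha} and by Levitin and Shargorodsky \cite{lesh}. One computes the
points $z$ at which
\begin{equation}\label{pencil}
   P_n(z):=\Pi_n(z-M)^2|\CL_n
\end{equation}
is singular. Each of them satisfies $\dist(\Re z,\spec M)\leq|\Im z|$.
That some of them do approach $\lambda$ was shown by Boulton
\cite{bou1,bou2}. The main result of \cite{bou2} reads: \emph{if
$\delta(n)>0$ tends to zero and
\begin{equation}\label{hyp}
  \|\Pi_nM^k\Pi_n\psi-\lambda^k\psi\|\leq\delta(n)\|\psi\|,
  \qquad k=0,1,2,
\end{equation}
whenever $M\psi=\lambda\psi$, then $P_n$ is singular at a point
$z_n=\lambda+O(\delta(n)^{1/2})$}. A companion theorem allows errors in
the coefficients of $P_n$. Our purpose is to give a short proof of
both.

\medskip

The argument in \cite{bou2} removes $\lambda$ from the spectrum by a
finite rank modification of $M$. It compares the inverse of the modified
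quadratic operator with that of its compression, and then undoes the
modification to bound $\|P_n(z)^{-1}\|$ on a circle around $\lambda$.
Subharmonicity gives convergence and weighted pseudospectra give
stability.

Later work strengthened the conclusions while keeping the finite rank
modification. Boulton and Strauss extended stability to trial spaces in
$\dom M$ by reduction to \cite{bou2}, see \cite{bost1}. In
\cite{bost2} they found the exact multiplicity of the approximating
points, combining a bound of the same kind with a homotopy and a
separate analysis of trial spaces that contain the eigenspace. Boulton
and Hobiny \cite{boho} weakened the hypothesis of \cite{bost2} by a
M\"obius transformation. Strauss \cite{str} obtained the optimal rate in
terms of the graph norm, through the spectral subspaces of a
linearization. These papers also treat matters that we do not, such as
groups of eigenvalues, eigenvectors and normal operators.

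We leave $M$ as it is and simplify the polynomial instead. In the
variable $\zeta=z-\lambda$ we have
\[
   P_n(\lambda+\zeta)=\zeta^2-2\zeta A+B,
\]
where $A$ and $B$ are the compressions of $M-\lambda$ and
$(M-\lambda)^2$. Without the middle term the problem is diagonal, and
its roots are $\pm i$ times the square roots of the eigenvalues of $B$.
Because $\lambda$ is isolated, the form of $A$ is controlled by that of
$B$. So the middle term can be restored without any root crossing a
suitable small circle. The proof needs only the spectral theorem, the
min-max principle for matrices and the argument principle.

The ingredients are familiar. The square roots of the eigenvalues of $B$
are the residuals studied by Davies and Plum \cite{dapl} and by
Barrenechea, Boulton and Boussa\"{\i}d \cite{bbb}. Comparing a quadratic
problem with its undamped version is customary in the theory of
vibrations, see Veseli\'c \cite{ves}. Rotating the components of a test
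vector is a standard way of proving inf-sup conditions. Continuity
arguments for counting second-order eigenvalues occur in
\cite{bou2,bost2}. What we contribute is their combination in
Lemma~\ref{count}, which replaces all the estimates of inverses described
above.

\medskip

Section~2 states the two theorems. Section~3 gives an unbounded example
in which the exponent $1/2$ is attained. The counting lemma occupies
Section~4, and the theorems are derived from it in Section~5. In
Section~6 we note that the same lemma yields the rate found by Strauss.

\section{Convergence and stability: the statements}

We write $\CE:=\ker(M-\lambda)$, $d:=\dim\CE$ and
\[
   \mu:=\dist(\lambda,\spec M\setminus\{\lambda\})>0,
\]
leaving aside the trivial case $M=\lambda I$. Inner products are linear
in the first entry, and matrices carry the operator norm. The
eigenvalues of a matrix polynomial $P$ are the zeros of $\det P(z)$. They
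form the set $\spec P$ and are always counted with their multiplicity as
zeros.

Given $\delta(n)$ as in \eqref{hyp}, put
\[
   r_n:=3(1+|\lambda|)\,\delta(n)^{1/2}.
\]
The first assertion below is \cite[Theorem~1]{bou2}, in the numbering of
the arXiv version. The second makes it explicit; the count $2d$ goes back
to \cite{bost2}.

\begin{theorem}\label{conv}
Assume \eqref{hyp} for all $\psi\in\CE$ and $n\in\N$, where
$0<\delta(n)\to0$. Then there are a constant $b>0$ and points
$z_n\in\spec P_n$ with
\[
    |z_n-\lambda|<b\,\delta(n)^{1/2}\qquad\text{for all } n\in\N.
\]
More precisely, if $\delta(n)\leq1/2$ and $r_n\leq\mu/4$, then $P_n$ has
exactly $2d$ eigenvalues in $\{|z-\lambda|\leq\mu/4\}$, and all of them
satisfy $|z-\lambda|<r_n$.
\end{theorem}

The second theorem concerns inexact coefficients.

\begin{theorem}\label{stab}
Assume that $\Pi_nM^k\Pi_n\psi\to\lambda^k\psi$ for all $\psi\in\CE$ and
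$k=0,1,2$. For each $0<\rho<\mu/4$ there is an $N$ with the following
property. Let $w_0,w_1\geq0$ be not both zero, and let
\begin{equation}\label{tol}
   0\leq\varepsilon<\frac{\rho^2}{2[w_0+w_1(\mu/4+|\lambda|)]}.
\end{equation}
Let $n>N$ and $Q_n(z)=F_nz-G_n$, where $F_n,G_n$ are operators on $\CL_n$
with $\|G_n\|\leq w_0\varepsilon$ and $\|F_n\|\leq w_1\varepsilon$. Then
\[
   \spec(P_n+Q_n)\cap\{\rho\leq|z-\lambda|\leq\mu/4\}=\varnothing,
\]
and each of $P_n$ and $P_n+Q_n$ has exactly $2d$ eigenvalues in
$\{|z-\lambda|<\rho\}$.
\end{theorem}

This contains \cite[Theorem~2]{bou2}. There the right side of
\eqref{tol} is multiplied by $\mu^2/(2\rho^2+3\mu^2)$, which is less than
$1/3$.

\section{The exponent: an example}

The question of whether the exponent $1/2$ is sharp was raised in
\cite{bou2}. For bounded $M$ it can be improved to $1$, see \cite{str}
and Section~6. In the generality of Theorem~\ref{conv}, which allows
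unbounded operators and trial spaces that are not nested, it cannot be
improved. The following example is in the spirit of
\cite[Examples~3 and~5]{bost2}.

Let $\{f_j\}_{j\geq0}$ be an orthonormal basis, let $Mf_j=jf_j$ on the
maximal domain, and take $\lambda=0$. Put
\[
  u_n:=(1-n^{-4})^{1/2}f_0+n^{-2}f_n,\qquad
  \CL_n:=\mathrm{span}\{u_n,f_1,\ldots,f_{n-1}\}.
\]
Then $\Pi_nf_0=(1-n^{-4})^{1/2}u_n$ and $\|\Pi_nf_0-f_0\|=n^{-2}$. Also
$\Pi_nM^ku_n=n^{k-4}u_n$ for $k=1,2$. Hence \eqref{hyp} holds with
$\delta(n)=n^{-2}$. In the displayed basis $P_n(z)$ is diagonal, and
\[
   \det P_n(z)=(z^2-2n^{-3}z+n^{-2})\prod_{j=1}^{n-1}(z-j)^2 .
\]
The roots of the first factor are complex conjugates with product
$n^{-2}$. Therefore $\dist(\lambda,\spec P_n)=1/n=\delta(n)^{1/2}$.

\section{Deleting the linear term, a counting lemma}

Put $T:=M-\lambda$. The spectral theorem gives
\begin{equation}\label{gap}
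   \|Ty\|\geq\mu\|y\|\qquad\text{for } y\in\dom M,\ y\perp\CE.
\end{equation}
Consequently
\begin{equation}\label{form}
   |\langle Tx,y\rangle|\leq\mu^{-1}\|Tx\|\,\|Ty\|
   \qquad\text{for all } x,y\in\dom M.
\end{equation}
Indeed, neither side changes when $y$ is replaced by its component
orthogonal to $\CE$, and then \eqref{gap} and the Cauchy--Schwarz
inequality apply.

Fix a finite dimensional subspace $\CL\subset\dom M$. Define Hermitian
operators $A$ and $B$ on $\CL$ by
\[
   \langle Ax,y\rangle=\langle Tx,y\rangle,\qquad
   \langle Bx,y\rangle=\langle Tx,Ty\rangle,\qquad x,y\in\CL,
\]
and let $P(\lambda+\zeta):=\zeta^2-2\zeta A+B$. For $\CL=\CL_n$ this is
the polynomial \eqref{pencil}.

\begin{lemma}\label{count}
Let $0<r\leq\mu/4$. Suppose that $\CL$ has a $d$-dimensional subspace
$\CV$ such that $\|Tv\|\leq\frac r2\|v\|$ for all $v\in\CV$. Let $Q$ be a
matrix polynomial on $\CL$ with $\|Q(z)\|<r^2/2$ on the circle
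$|z-\lambda|=r$. Then $P+Q$ has no eigenvalue on this circle and exactly
$2d$ eigenvalues inside it.
\end{lemma}

\begin{proof}
Choose an orthonormal basis $\{e_j\}$ of $\CL$ with $Be_j=s_j^2e_j$ and
$0\leq s_1\leq s_2\leq\cdots$. By the min-max principle,
\begin{equation}\label{split}
    s_j\leq r/2\quad(j\leq d),\qquad\qquad s_j\geq\mu\geq4r\quad(j>d).
\end{equation}
The first bound comes from $\CV$. The second comes from \eqref{gap},
since any subspace of dimension greater than $d$ contains a unit vector
orthogonal to $\CE$.

We claim that
\[
   R_t(\zeta):=\zeta^2+B-2t\zeta A+tQ(\lambda+\zeta)
\]
is invertible for $|\zeta|=r$ and $0\leq t\leq1$. Given a unit vector
$x=\sum x_je_j$, put $y:=\sum\omega_jx_je_j$, where $|\omega_j|=1$ and
$\overline{\omega_j}(\zeta^2+s_j^2)=|\zeta^2+s_j^2|$. Then $\|y\|=1$ and
$\|Ty\|^2=\|Tx\|^2=\sum s_j^2|x_j|^2$. By \eqref{form} and
$2r/\mu\leq1/2$,
\[
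   |\langle R_t(\zeta)x,y\rangle|\geq
   \sum_j\Big(|\zeta^2+s_j^2|-\tfrac12s_j^2\Big)|x_j|^2
   -\|Q(\lambda+\zeta)\|.
\]
According to \eqref{split}, the bracket is at least
$r^2-\frac32s_j^2\geq\frac58r^2$ when $j\leq d$, and at least
$\frac12s_j^2-r^2\geq7r^2$ when $j>d$. So the right side is positive,
and the claim follows.

By the argument principle, the number of zeros of $\det R_t(\zeta)$ in
$|\zeta|<r$ is continuous in $t$, hence constant. At $t=0$ the
determinant is $\prod_j(\zeta^2+s_j^2)$, which has $2d$ zeros there by
\eqref{split}. At $t=1$ it is $\det(P+Q)(\lambda+\zeta)$.
\end{proof}

\section{Proof of Theorems~\ref{conv} and \ref{stab}}

It remains to produce the subspace $\CV$. Assume \eqref{hyp} with
$\delta(n)\leq1/2$. Let $\psi\in\CE$ be a unit vector and
$v:=\Pi_n\psi$. The case $k=0$ of \eqref{hyp} gives $\|v\|\geq1/2$, so
$\Pi_n\CE$ has dimension $d$. Moreover
\[
  \Pi_nT^2v=(\Pi_nM^2v-\lambda^2\psi)-2\lambda(\Pi_nMv-\lambda\psi)
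   +\lambda^2(v-\psi)
\]
has norm at most $(1+|\lambda|)^2\delta(n)$. Thus
\[
  \|Tv\|^2=\langle\Pi_nT^2v,v\rangle
  \leq2(1+|\lambda|)^2\delta(n)\|v\|^2\leq(r_n/2)^2\|v\|^2 .
\]
Hence Lemma~\ref{count} applies to $\CL=\CL_n$ and $\CV=\Pi_n\CE$
whenever
\begin{equation}\label{range}
    \delta(n)\leq1/2\qquad\text{and}\qquad r_n\leq r\leq\mu/4 .
\end{equation}

\subsection{Proof of Theorem~\ref{conv}}
Suppose that $\delta(n)\leq1/2$ and $r_n\leq\mu/4$. The lemma with $Q=0$,
used for $r=r_n$ and for $r=\mu/4$, gives the second assertion. This
covers all but finitely many $n$. For the others $\spec P_n$ is non-empty
and $\delta(n)>0$, so the first assertion holds with a large enough
$b\geq3(1+|\lambda|)$. \qed

\subsection{Proof of Theorem~\ref{stab}}
As $\CE$ is finite dimensional, \eqref{hyp} holds for some positive
sequence $\delta(n)\to0$. Choose $N$ so that $\delta(n)\leq1/2$ and
$r_n\leq\rho$ for $n>N$. Let $n>N$ and $\rho\leq r\leq\mu/4$. Then
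\eqref{range} is satisfied, and on the circle $|z-\lambda|=r$ condition
\eqref{tol} gives
\[
  \|Q_n(z)\|\leq\varepsilon[w_0+w_1(\mu/4+|\lambda|)]
  <\rho^2/2\leq r^2/2 .
\]
By the lemma, none of these circles meets $\spec(P_n+Q_n)$. Taking
$r=\rho$, with $Q=Q_n$ and with $Q=0$, gives the two counts. \qed

\section{Approximation in the graph norm}

Lemma~\ref{count} does not require $\CL\subset\dom M^2$, and \eqref{hyp}
served only to supply $\CV$. Supplying it in another way recovers, for
self-adjoint operators, the linear eigenvalue rate of Strauss \cite{str}.
We keep the notation of Section~4.

\begin{corollary}
Let $0<\kappa\leq\min\{1/2,\mu/16\}$. Suppose that for each unit vector
$\psi\in\CE$ there is $v\in\CL$ with
$\|v-\psi\|^2+\|T(v-\psi)\|^2\leq\kappa^2$. Then $P$ has exactly $2d$
eigenvalues in $\{|z-\lambda|<4\kappa\}$.
\end{corollary}

\begin{proof}
We may take for $v$ the orthogonal projection of $\psi$ onto $\CL$ in the
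inner product $\langle x,y\rangle+\langle Tx,Ty\rangle$, which is linear
in $\psi$. Then $\|v\|\geq1/2$ and
$\|Tv\|=\|T(v-\psi)\|\leq2\kappa\|v\|$. Apply Lemma~\ref{count} with
$r=4\kappa$, $Q=0$ and $\CV$ the projection of $\CE$.
\end{proof}

If $M$ is bounded and \eqref{hyp} holds, then for large $n$ the corollary
applies with $v=\Pi_n\psi$ and $\kappa=(1+\|T\|^2)^{1/2}\delta(n)$. In
that case $\dist(\lambda,\spec P_n)=O(\delta(n))$, the rate suggested by
the numerical experiments in \cite{bou2}.

\end{document}
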